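# Hard Parameter Sharing in High Dimensions Is Convex up to a Few Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Which tasks gain, and which lose, when many tasks are trained through one narrow shared layer? We answer this question for linear hard parameter sharing, with arbitrary task vectors and sample sizes proportional to the dimension. The training problem can have exponentially many local minima, and its limiting optimal value is NP-hard to compute. We prove that it is nevertheless convex up to a bounded number of hidden units. One explicit convex program predicts the test errors of all tasks at every local minimum. When the width is proportional to the number of tasks, the total squared error of this prediction does not grow with that number. If the tasks have a common covariance and at least six samples per feature, the program is semidefinite, and every local minimum of width $r+1$ has smaller training loss than the global minimum of width $r$. As consequences, we obtain nearly matching conditions under which sharing helps without hurting any task, and a test on the total training loss that rules out negative transfer for all tasks at once.

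## 1 Introduction

A shared layer lets each task borrow data from the others, and it also makes the tasks compete for capacity. A task that loses this competition can do worse than it would alone, which is called negative transfer. A theory of multi-task learning should say which tasks are affected in the model that training actually returns, and how to prevent it.

This requires sharp constants, because the two test errors being compared have the same order. Our starting point is [1], which makes the comparison for two tasks sharing one hidden unit, and for many tasks observed on the same inputs. The first case has a single scalar to optimize, and the second is solved by a singular value decomposition. Neither simplification survives when many tasks have their own data. Even a formula for the global minimizer would leave the question open. As we show, the optimal value is NP-hard to compute, and training may stop at any of exponentially many local minima.

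We study the objective of [1]. Task $i\in\{1,\dots,t\}$ has features $X_i\in\mathbb R^{n_i\times p}$ and labels $Y_i=X_i\beta_i+\varepsilon_i$, where $n_i/p\to\rho_i>1$. A model of width $r$ consists of a shared layer $B\in\mathbb R^{p\times r}$ and heads $W=[W_1,\dots,W_t]\in\mathbb R^{r\times t}$. Its training loss is

$$f(B,W)=\sum_{i=1}^t\|X_iBW_i-Y_i\|^2.\tag{1.1}$$

We call $(B,W)$ a *trained model* if $\nabla f=0$ and $\nabla^2f\succeq0$ there. This includes every local and global minimizer. We impose no low-rank, similarity or eigengap assumption on the $\beta_i$.

**Main results.** We construct a convex program in $O(t^2)$ variables that governs all trained models simultaneously (Theorem 3.1). It determines their training loss up to a shift of the width by a constant $\eta$. This constant does not depend on the number of tasks, the width or the task vectors. Without covariate shift, $\eta=4\rho/(\rho-1)^2$ with $\rho=\min_i\rho_i$, so $\eta<1$ once $\rho\ge6$. The program also predicts the capacity and the test error of each task. We draw three consequences.

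- First, a condition on one eigenvalue of the task Gram matrix ensures that no task suffers negative transfer in any trained model. A nearly matching condition forces negative transfer at every width below $t$ (Proposition 4.1).
- Second, some slack is unavoidable. With isotropic Gaussian features and width one, the loss can have $2^{t-1}$ distinct local minima, and its limiting minimum encodes Max-Cut (Proposition 4.3).
- Finally, comparing two total training losses, much as in Mallows' $C_p$, certifies that every task does at least as well as it would alone (Proposition 5.1). The leading constant of this test is optimal.

General landscape results need a multiplicative increase of the width. By [12], a trained model of width $r$ is competitive with all models of width below $r/\varkappa^2$, where $\varkappa$ is the restricted condition number of the loss. For isotropic features with $\rho_i=6$, this loses a factor of about 32. Our result loses one hidden unit.

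## 2 Preliminaries

**Assumption 2.1.** *The number of tasks is fixed, $p\to\infty$, and $n_i/p\to\rho_i\in[1+\tau,1/\tau]$ for some $\tau>0$. Let*

$$\Sigma_i=\Sigma^{1/2}O_i\Lambda_iO_i^\top\Sigma^{1/2}.$$

*Here $\Sigma\succ0$ is arbitrary and the $O_i$ are independent Haar orthogonal matrices. Each $\Lambda_i$ is deterministic and diagonal, with entries in $[\tau,1/\tau]$ whose empirical distribution converges to $\pi_i$. Given these matrices, all samples are independent, the rows of $X_i$ are $N(0,\Sigma_i)$, and the noise is independent $N(0,\sigma^2)$ with $\sigma>0$. The $\beta_i$ are deterministic, and $\beta_i^\top\Sigma\beta_j\to G_{ij}$.*

The case $\Lambda_i=I$ is that of *no covariate shift*. In general, the shifts have arbitrary spectra and generic eigenvectors. Shifts with aligned eigenvectors are not covered. Although $t$ is fixed in the limit, the constants $C,\gamma>0$ in our bounds depend only on $\tau$.

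The test error on task $i$ is $te_i(\theta)=\|\Sigma_i^{1/2}(\theta-\beta_i)\|^2$. We write $te_i^{\rm MTL}=te_i(BW_i)$. Least squares on task $i$ alone has test error $te_i^{\rm STL}\to\sigma^2/(\rho_i-1)$.

With $W$ frozen, (1.1) is a least squares problem in $B$. Let $\mathrm{df}_i$ be the sum of the leverage scores of task $i$'s samples in that problem, and put $\hat q_i=1-\mathrm{df}_i/p$. Then $1-\hat q_i$ is the share of a hidden unit that task $i$ controls, and $\hat q_i$ measures its reliance on the other tasks.

The effective sample size of a task depends on its reliance $x\in[0,1]$. Define $\varsigma_i(x)>0$ and $\nu_i(x)$ by

$$\int\frac{\lambda-\varsigma_i(x)}{(1-x)\lambda+x\varsigma_i(x)}\,d\pi_i(\lambda)=0,\qquad \nu_i(x)=(\rho_i-1+x)\,\varsigma_i(x).\tag{2.1}$$

Put $\phi_i(x)=x\nu_i(x)$ and $c_i(x)=\nu_i'(x)/\nu_i(x)$. Taking maxima over $i$ and $x\in[0,1]$, let

$$\chi=\max\Big\{1,\frac{\phi_i''(x)}{2c_i(x)\phi_i'(x)}\Big\},\qquad \kappa=\max\Big\{\frac{\nu_i(1)}{\nu_i(0)},\,1+xc_i(x)\Big\},\qquad \eta=4\chi\kappa\max\,(1-x)c_i(x).$$

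Lemma A.1 shows that $\eta\le C$. Without covariate shift, $\nu_i(x)=\rho_i-1+x$, so $\chi=1$, $\kappa=\rho/(\rho-1)$ and $\eta=4\rho/(\rho-1)^2$.

**Notations.** For a model of width $r$, the normalized loss is $\ell(B,W)=f(B,W)/p-\sigma^2(\sum_i\rho_i-r)$. We write $\lambda_k$ for the $k$-th largest eigenvalue, $\langle\cdot,\cdot\rangle$ for the trace inner product and $\circ$ for the entrywise product. "Whp" means with probability tending to one. Every $o(1)$ is uniform over the models concerned.

## 3 A Convex Program to Quantify the Bias-Variance Trade-off

Let $\mathcal C_i\subset\mathbb R^3$ be the convex hull of the curve $\{(x,\nu_i(x),\phi_i(x)):0\le x\le1\}$. For a real width $s\in[0,t]$, define

$$V(s)=\min_{K,q,v}\ \langle G,K\rangle\quad\text{subject to}\quad 0\preceq K\preceq\operatorname{diag}(v),\quad (q_i,v_i,K_{ii})\in\mathcal C_i,\quad\sum_iq_i=t-s.\tag{3.1}$$

Without covariate shift, the middle constraint reads $v_i=\rho_i-1+q_i$ and $q_i(\rho_i-1+q_i)\le K_{ii}\le\rho_iq_i$. In that case (3.1) is a semidefinite program. To a feasible point we attach the predicted test errors

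$$R_i=\underbrace{\frac{\sigma^2(1-q_i)}{\rho_i-1+q_i}}_{\text{variance}}+\underbrace{\frac{\rho_i\,(GK)_{ii}}{(\rho_i-1+q_i)^2}}_{\text{bias}}.\tag{3.2}$$

**Theorem 3.1.** *Suppose Assumption 2.1 holds and $1\le r<t$.*

*(a) If $r\ge\eta$, then whp every trained model of width $r$ satisfies*

$$V(r)-o(1)\le\ell(B,W)\le V(r-\eta)+o(1).$$

*Its training loss is also smaller than that of every model of width at most $r-\eta$.*

*(b) If $r<\operatorname{rank}G$, then all optimal solutions of (3.1) at $s=r$ have the same vector $q^\star$ and the same predictions $R^\star$. Whp every trained model of width $r$ satisfies*

$$\sum_{i=1}^t(\hat q_i-q_i^\star)^2\le C,\qquad\sum_{i=1}^t\big(te_i^{\rm MTL}-R_i^\star\big)^2\le C\Big(\sigma^2+\min\Big\{\|G\|,\frac{\operatorname{Tr}G}{r}\Big\}\Big)^2.$$

The sums in (b) are not divided by $t$. Suppose that $\sigma^2$ and the $G_{ii}$ are bounded and that the width is proportional to $t$. Then the program predicts all but $O(\epsilon^{-2})$ of the test errors to within $\epsilon$, however many tasks there are. The average squared error is small as soon as $r\gg\sqrt t$. The condition $r<\operatorname{rank}G$ says only that the shared layer is a bottleneck.

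We outline the proof, which is in Appendix A. In the limit, the loss becomes a nonconvex function $F$ of a projection $Q$ of rank $t-r$. At a stationary point, $Q$ commutes with the gradient $H=\nabla F(Q)$. So the model retains $r$ eigenvectors of $H$ and discards the others. We call the largest discarded eigenvalue $h$ the *price* of a hidden unit.

An exact identity shows that $Q$ solves (3.1) if every retained eigenvalue is at least $h$. Local minima can violate this ordering. However, rotating the retained directions toward the top discarded one shows that the violations sum to at most a constant times $h$. The total cost of nonconvexity is therefore the price of $\eta$ units.

## 4 Theoretical Implications

### 4.1 When No Task Suffers Negative Transfer

The price also bounds the bias of each task, in proportion to the variance that this task saves. As a result, the single inequality $h\le\sigma^2$ protects every task. For $x\in\{0,1\}$, let $G_x$ be the matrix with entries $G_{ij}\sqrt{\phi_i'(x)\phi_j'(x)}$. Without covariate shift, $\phi_i'(0)=\rho_i-1$ and $\phi_i'(1)=\rho_i+1$.

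**Proposition 4.1.** *Suppose Assumption 2.1 holds and $1\le r<t$.*

*(a) Let $k$ be an integer with $\eta<k\le r+1$, and put $\bar h=\lambda_{r+2-k}(G_1)/(1-\eta/k)$. If $\bar h\le\sigma^2$, then whp every trained model of width $r$ satisfies*

$$\max_i\big(te_i^{\rm MTL}-te_i^{\rm STL}\big)\le o(1),\qquad\sum_i\rho_i\big(te_i^{\rm STL}-te_i^{\rm MTL}\big)\ge(t-r)(\sigma^2-\bar h)-o(1).\tag{4.1}$$

*(b) If $\lambda_t(G_0)>\sigma^2$, then whp every trained model of width $r$ has a task with $te_i^{\rm MTL}>te_i^{\rm STL}$.*

Consider the case of no covariate shift with $\rho\ge6$, and take $k=1$. A width is then safe for all tasks once it reaches the number of eigenvalues of $G_1$ above $(1-\eta)\sigma^2$. At $r=t-1$, the thresholds in (a) and (b) differ by a factor $1+O(1/\rho)$. Up to this factor, the proposition decides whether sharing can help some task without hurting another.

### 4.2 Capacity Allocation and the Limits of Convexity

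**Example 4.2.** Suppose there is no covariate shift.

(i) In a many-task version of the isotropic model of [1], $G=g_0\mathbf 1\mathbf 1^\top+gI$ with $g_0\ge0$, $g>0$ and $\rho_i=\rho$. Then

$$q_i^\star=1-\frac rt,\qquad R_i^\star=\frac{\sigma^2r+\rho g(t-r)}{\rho t-r}.$$

Every trained model therefore spreads its capacity almost evenly. At every width, the predicted transfer is positive exactly when $g(\rho-1)<\sigma^2$.

(ii) For unrelated tasks, $G=\operatorname{diag}(g_i)\succ0$, the solution is given by water-filling:

$$q_i^\star=\min\big\{1,\tfrac12(\mu/g_i-\rho_i+1)_+\big\},\qquad\sum_iq_i^\star=t-r.$$

The population loss would give whole units to the $r$ tasks with the largest $\rho_ig_i$. With finite samples, tasks near the cutoff receive fractions of units.

The next result shows that an efficiently computable formula cannot be exact in general, unless P = NP.

**Proposition 4.3.** *Suppose there is no covariate shift, $r=1$, and all $\rho_i$ equal a fixed rational $\rho\ge2$. Let $G=I-\mathsf A/(8\rho t^4)$, where $\mathsf A$ is the adjacency matrix of a graph on $t\ge2$ vertices. Whp, for every sign pattern in $\{\pm1\}^t$, the loss (1.1) has a local minimizer whose heads have those signs. Given the graph, it is NP-hard to compute $\lim_p\min\ell$ to additive accuracy $1/(16t^5)$.*

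## 5 Practical Implications for Multi-Task Learning

The price can be bounded from training losses alone, without knowing $G$ and without held-out data.

**Proposition 5.1.** *Suppose Assumption 2.1 holds, and let $k,r$ be integers with $\eta<k\le r<t$. Whp the following holds for every trained model $(B,W)$ of width $r$ and every model $(B',W')$ of width $r-k$. If*

$$f(B',W')-f(B,W)\le(2k-\eta)\,\sigma^2p,\tag{5.1}$$

*then $(B,W)$ satisfies (4.1) with*

$$\bar h=\frac{\big(f(B',W')-f(B,W)\big)/p-k\sigma^2}{k-\eta}.$$

*For any $\epsilon>0$, the absence of negative transfer can fail if $2k-\eta$ is replaced by $(2+\epsilon)k$.*

This gives a rule for choosing the width. Widen the shared layer $k$ units at a time, and keep the first trained model that satisfies (5.1). If none does, train the tasks separately. Without covariate shift and with $\rho\ge6$, one may take $k=1$.

Mallows' $C_p$ [19] uses the threshold $2k\sigma^2p$ to optimize an aggregate error. Proposition 5.1 shows that a slightly smaller threshold protects each task individually, whichever local minimum training finds.

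## 6 Related Work

The architecture (1.1), and the need to restrict its width, are studied in [3]. Yang et al. [2] give precise asymptotics for pooling two tasks and for many tasks with the same covariates. Liu et al. [4] give a nonasymptotic sufficient condition for one target task to benefit, again with the same covariates. In that setting the landscape has no spurious local minima [11]. Other precise analyses treat convex multi-task or transfer estimators [5, 6, 7]. Rates under an exactly shared subspace appear in [8, 9], and protection from negative transfer up to constant or logarithmic factors appears in [10].

The closest landscape result for misspecified low-rank problems is [12], discussed in Section 1. The results of [13, 14] compare with a low-rank optimum or ground truth. The idea of turning a second-order stationary point into an exact or approximate dual certificate comes from the Burer–Monteiro literature [15, 16]. Relaxing projections to $0\preceq Q\preceq I$ follows Lieb's treatment of Hartree–Fock theory [17]. Fractional capacity allocation, as in Example 4.2, was found for a nonlinear toy model in [18].

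Our random matrix input, Lemma A.2, uses established methods: the coherent potential approximation [20], its exactness under freeness [21], and generalized cross-validation [22]. Our contribution is the convex structure of the resulting limit and its consequences for all local minima.

## A Supplementary Materials for the Technical Results

We begin with two helper lemmas.

**Lemma A.1.** *Equation (2.1) defines a smooth function $\nu_i$ on $[0,1]$, and $\varsigma_i$ is nondecreasing. The functions $\nu_i,\nu_i',\phi_i',\phi_i''$ take values in $[1/C,C]$, and $|\nu_i''|\le C$.*

*Proof.* Drop the index $i$. Let $\Psi(x,\varsigma)$ be the integral in (2.1), and let $m$ be the denominator of its integrand. Then

$$\partial_\varsigma\Psi=-\int\frac{\lambda}{m^2}\,d\pi<0,\qquad\partial_x\Psi=\int\frac{(\lambda-\varsigma)^2}{m^2}\,d\pi\ge0,\qquad\Psi(x,\tau)\ge0\ge\Psi(x,1/\tau).$$

So the root is unique, lies in $[\tau,1/\tau]$, and is smooth and nondecreasing. Implicit differentiation bounds its first two derivatives by $C$.

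Let $\psi=x\varsigma$. For $0<x<1$, put $z=\psi/(1-x)$, which increases with $x$. Equation (2.1) gives

$$1-x=\int\frac{\lambda}{\lambda+z}\,d\pi,\qquad\psi=\int\frac{z\lambda}{\lambda+z}\,d\pi.$$

Differentiating both in $z$ shows that $\psi'(x)$ is the mean of $\lambda$ under the probability measure proportional to $\lambda(\lambda+z)^{-2}d\pi$. The $z$-derivative of this mean is the covariance of the increasing functions $\lambda$ and $-2/(\lambda+z)$, which is nonnegative. Thus $\psi'\ge\tau$ and $\psi''\ge0$. Since $\phi=(\rho-1+x)\psi$, we get $\phi''\ge2\tau$. Finally, $\nu'\ge\tau$ and $\phi'\ge\nu\ge\tau^2$. □

Let $\mathcal Q_r=\{Q:0\preceq Q\preceq I,\ \operatorname{Tr}Q=t-r\}$, and let $\mathrm{Gr}_r$ be the manifold of orthogonal projections in $\mathcal Q_r$. For $Q\in\mathcal Q_r$, put

$$P=I-Q,\quad q_i=Q_{ii},\quad D=\operatorname{diag}(\nu_i(q_i)),\quad K(Q)=D^{1/2}QD^{1/2},\quad F(Q)=\langle G,K(Q)\rangle.$$

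The triple $(K(Q),q,\operatorname{diag}D)$ is feasible for (3.1), so $F(Q)\ge V(r)$. Let $R_i(Q)$ be its predictions (3.2). We abbreviate $c_i=c_i(q_i)$ and $\alpha_i=\rho_i-1+q_i$, and define

$$A=D^{1/2}GD^{1/2},\qquad T_i=(AQ)_{ii}=(GK(Q))_{ii},\qquad u_i=c_iT_i,\qquad H=A+\operatorname{diag}(u).$$

Then $F(Q)=\sum_iT_i$. Differentiating $F=\sum_{ij}G_{ij}Q_{ij}\sqrt{\nu_i(q_i)\nu_j(q_j)}$ gives $\nabla F=H$.

The second lemma connects $F$ to the data. It is proved in Appendix C.

**Lemma A.2.** *Suppose Assumption 2.1 holds.*

*(a) For $0\le r<t$, the map $Q\mapsto\mathcal W(Q)=D^{-1/2}\operatorname{ran}P$ is a local diffeomorphism from $\mathrm{Gr}_r$ onto the manifold of $r$-dimensional subspaces of $\mathbb R^t$. Whp, $\min_B\ell(B,W)=F(Q)+o(1)$ whenever $W$ has row space $\mathcal W(Q)$.*

*(b) For $1\le r<t$, whp every trained model of width $r$ admits a second-order stationary point $Q$ of $F$ on $\mathrm{Gr}_r$ such that*

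$$\ell(B,W)=F(Q)+o(1),\qquad\hat q_i=q_i+o(1),\qquad te_i^{\rm MTL}=R_i(Q)+o(1).$$

### A.1 Proof of Theorem 3.1

By Lemma A.2, it suffices to study $F$. The argument is deterministic and has four parts.

**Part I: An exact identity.** Consider $Q\in\mathcal Q_r$, a number $h$, and symmetric matrices $N,M$ such that

$$H-hI=N-M,\qquad NQ=0,\qquad MP=0,\qquad M\succeq0.\tag{A.1}$$

We do not require $N\succeq0$.

**Lemma A.3.** *Under (A.1), we have $h\ge0$, $H\succeq0$, $\|M\|\le h$, and*

$$M_{ii}=(h-u_i)q_i-T_i,\qquad0\le T_i\le\frac{hq_i}{1+q_ic_i}.\tag{A.2}$$

*Proof.* Condition (A.1) gives $QH=HQ=hQ-M$. Since $(QH)_{ii}=T_i+q_iu_i$, this yields the formula for $M_{ii}$. The upper bound on $T_i$ follows from $M_{ii}\ge0$.

For the lower bound, use $A\succeq0$ and $QH=Q^{1/2}HQ^{1/2}$ to get

$$T_i+q_iu_i\ge\sum_j(Q^{1/2})_{ij}^2\,u_j\ge q_i\min_ju_j.$$

At an index minimizing $u_i$, this gives $T_i\ge0$, and so $u_i\ge0$. Hence all $u_j$ and $T_j$ are nonnegative, and $H\succeq0$. Some $q_i$ is positive, so $h\ge0$. Finally, $M=hQ-QH\preceq hI$. □

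Let $(K',q',v')$ be feasible for (3.1) at width $s$. By the definition of $\mathcal C_i$, there are random variables $x_i\in[0,1]$ with $(q_i',v_i',K_{ii}')=\mathbb E(x_i,\nu_i(x_i),\phi_i(x_i))$. Put

$$\tilde Q=D^{-1/2}K'D^{-1/2},\qquad\tilde P=D^{-1/2}(\operatorname{diag}(v')-K')D^{-1/2}.$$

Both matrices lie between $0$ and $\kappa I$.

**Lemma A.4.** *Under (A.1), there are smooth functions $\Gamma_i$ on $[0,1]$ such that every such feasible point satisfies*

$$\langle G,K'\rangle-F(Q)=h(r-s)+\langle N,\tilde Q\rangle+\langle M,\tilde P\rangle+\sum_i\mathbb E\,\Gamma_i(x_i).\tag{A.3}$$

*Moreover, $\Gamma_i(q_i)=\Gamma_i'(q_i)=0$, $\ \Gamma_i''(q_i)\le2\chi hc_i$, and $\Gamma_i(x)\ge\gamma h(x-q_i)^2$.*

*Proof.* Let $\varrho_i(x)=\nu_i(x)/\nu_i(q_i)$. Then $\tilde Q+\tilde P=\operatorname{diag}(\mathbb E\varrho_i(x_i))$ and $\tilde Q_{ii}=\mathbb E\,x_i\varrho_i(x_i)$. Substituting $A=N-M+\operatorname{diag}(h-u_i)$ into $\langle G,K'\rangle=\langle A,\tilde Q\rangle$ gives

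$$\langle G,K'\rangle=\langle N,\tilde Q\rangle+\langle M,\tilde P\rangle+\sum_i\mathbb E\,\varrho_i(x_i)\big[(h-u_i)x_i-M_{ii}\big].$$

By (A.2), the bracket equals $(h-u_i)(x_i-q_i)+T_i$. Subtract $F(Q)=\sum_iT_i$ and use $\sum_i(q_i'-q_i)=r-s$. This proves (A.3) with

$$\Gamma_i(x)=h\delta(\varrho-1)-T_i(1-\varrho+c_i\delta\varrho),\qquad\delta=x-q_i,\quad\varrho=\varrho_i(x).$$

By (A.2), $T_i=\vartheta hq_i/(1+q_ic_i)$ for some $\vartheta\in[0,1]$. Since $\phi_i'(q_i)=\nu_i(q_i)(1+q_ic_i)$, expanding gives

$$\Gamma_i(x)=(1-\vartheta)\,h\,\frac{\delta\,(\nu_i(x)-\nu_i(q_i))}{\nu_i(q_i)}+\vartheta\,h\,\frac{\phi_i(x)-\phi_i(q_i)-\phi_i'(q_i)\delta}{\phi_i'(q_i)}.$$

Both fractions vanish to second order at $q_i$, and both are at least $\gamma\delta^2$ by Lemma A.1. Their second derivatives at $q_i$ are $2c_i$ and $\phi_i''(q_i)/\phi_i'(q_i)$. Each is at most $2\chi c_i$. □

**Part II: The solutions of the convex program.** Let $Q^\star$ minimize $F$ over $\mathcal Q_r$, and mark its associated quantities with a star. Since $\mathcal Q_r$ is convex, $Q^\star$ also minimizes $\langle H^\star,\cdot\rangle$ there.

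Let $\mu=\lambda_{r+1}(H^\star)$, and let $N^\star,M^\star\succeq0$ be the positive and negative parts of $H^\star-\mu I$. On $\mathcal Q_r$, the function $\langle H^\star,Q'\rangle$ equals a constant plus $\langle N^\star,Q'\rangle+\langle M^\star,I-Q'\rangle$. These two nonnegative terms vanish at the projection onto the bottom $t-r$ eigenvectors, so they vanish at $Q^\star$. Thus $(Q^\star,\mu,N^\star,M^\star)$ satisfies (A.1).

At this point the last three terms of (A.3) are nonnegative. Therefore

$$V(r)=F(Q^\star),\qquad V(s)\ge V(r)+\mu(r-s).\tag{A.4}$$

Suppose $r<\operatorname{rank}G$. For every $Q\in\mathcal Q_r$, the rank of $K(Q)$ is at least $t-r>\dim\ker G$, so $F(Q)>0$. By (A.2), this forces $\mu>0$.

Now apply (A.3) at $Q^\star$ to any optimal solution $(K',q',v')$ of width $r$. All terms must vanish. Hence $x_i=q_i^\star$ almost surely, $\tilde P=I-\tilde Q$, $N^\star\tilde Q=0$ and $M^\star\tilde P=0$. It follows that $q'=q^\star$ and

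$$(GK')_{ii}=(A^\star\tilde Q)_{ii}=-M^\star_{ii}+(\mu-u_i^\star)q_i^\star=T_i^\star.$$

This proves the uniqueness claim in Theorem 3.1(b).

**Part III: Second-order stationary points.** Tangent vectors to $\mathrm{Gr}_r$ at any point $Q$ are indexed by matrices $Z=PZQ$, through the curves

$$Q_\epsilon=e^{\epsilon(Z-Z^\top)}Qe^{-\epsilon(Z-Z^\top)}=Q+\epsilon(Z+Z^\top)+O(\epsilon^2).$$

Let $P_\epsilon,D_\epsilon$ correspond to $Q_\epsilon$. Put $J=D^{-1/2}D_\epsilon^{1/2}$ and $E=P\operatorname{diag}(c_iZ_{ii})Q$. Since $J=I+\epsilon\operatorname{diag}(c_iZ_{ii})+O(\epsilon^2)$,

$$PJQ_\epsilon=\epsilon(Z+E)+O(\epsilon^2),\qquad QJP_\epsilon=\epsilon(E-Z)^\top+O(\epsilon^2).\tag{A.5}$$

Also $\langle Z,E\rangle=\sum_ic_iZ_{ii}^2\ge0$. So the linear map $Z\mapsto Z+E$ is injective, and hence bijective, on $\{Z:Z=PZQ\}$.

From now on, let $Q$ be a second-order stationary point of $F$ on $\mathrm{Gr}_r$. Stationarity gives $PHQ=0$. Let $h$ be the largest eigenvalue of $H$ on $\operatorname{ran}Q$, with unit eigenvector $b\in\operatorname{ran}Q$. Then (A.1) holds with $N=P(H-hI)P$ and $M=Q(hI-H)Q$, and $Mb=0$.

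**Lemma A.5.** *There is a matrix $\Xi=P\,\Xi P\succeq0$ with $N\succeq-h\,\Xi$ and $\operatorname{Tr}\Xi\le\eta/\kappa$.*

*Proof.* Apply (A.3) to $K(Q_\epsilon)$. Here $\tilde Q=JQ_\epsilon J$, $\tilde P=JP_\epsilon J$ and $x_i=q_i+2\epsilon Z_{ii}+O(\epsilon^2)$. By (A.5), the coefficient of $\epsilon^2$ in $F(Q_\epsilon)$ is

$$\operatorname{Tr}\big[(Z+E)^\top N(Z+E)\big]+\operatorname{Tr}\big[(Z-E)M(Z-E)^\top\big]+2\sum_i\Gamma_i''(q_i)Z_{ii}^2.$$

This is nonnegative by second-order stationarity.

Given $a\in\operatorname{ran}P$, choose $Z$ with $Z+E=ab^\top$. The first term is then $a^\top Na$. Since $Z-E=ab^\top-2E$ and $Mb=0$, the second is at most $4h\|E\|_F^2$. The third is at most $4\chi h\langle Z,E\rangle$. Therefore $a^\top Na\ge-4\chi h\,\omega$, where

$$\omega=\langle Z+E,E\rangle=\sum_ic_iZ_{ii}a_ib_i.$$

We have $\sum_ic_iZ_{ii}^2=\langle Z,E\rangle\le\omega$. The Cauchy–Schwarz inequality then gives $\omega^2\le\omega\sum_ic_ia_i^2b_i^2$, so $\omega\le\sum_ic_ia_i^2b_i^2$.

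Thus we may take $\Xi=4\chi P\operatorname{diag}(c_ib_i^2)P$. Its trace is $4\chi\sum_i(1-q_i)c_ib_i^2\le\eta/\kappa$. □

Since $0\preceq\tilde Q\preceq\kappa I$, the lemma gives $\langle N,\tilde Q\rangle\ge-\eta h$. By (A.3) and Jensen's inequality, every feasible point at every width $s$ satisfies

$$\langle G,K'\rangle\ge F(Q)+h\,(r-s-\eta)+\gamma h\,\|q'-q\|^2.\tag{A.6}$$

In particular, $V(r)\le F(Q)\le V(s)$ for $s\le r-\eta$. This gives the displayed bounds in Theorem 3.1(a). By Lemma A.2(a), any model of integer width $s\le r-\eta$ has normalized loss at least $V(s)-o(1)$. Its training loss therefore exceeds that of the trained model by at least $(\sigma^2(r-s)-o(1))p$. This proves (a).

**Part IV: Capacities and test errors.** Suppose $r<\operatorname{rank}G$. Then $F(Q)>0$, so $h>0$ by (A.2). Applying (A.6) to $K(Q^\star)$ gives

$$\|q-q^\star\|^2\le\eta/\gamma,\qquad F(Q)-V(r)\le\eta h.\tag{A.7}$$

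This proves the first bound in (b).

Let $\bar\mu=\min\{\|G\|,\operatorname{Tr}G/r\}$. We claim that $h,\mu\le C\bar\mu$. Both $\|H\|$ and $\|H^\star\|$ are at most $C\|G\|$. Since $V(0)\le C\operatorname{Tr}G$, taking $s=0$ in (A.4) and (A.6) bounds $\mu r$ and $h(r-\eta)$ by $C\operatorname{Tr}G$. Adding $h\eta\le C\|G\|\le C\operatorname{Tr}G$ proves the claim.

Write $y\approx y'$ for vectors with $\|y-y'\|\le C\bar\mu$. Now put $J=(D^\star)^{-1/2}D^{1/2}$, $\hat N=JN^\star J$ and $\hat M=JM^\star J$. By (A.7) and Lemma A.1, $\|J-I\|_F\le C$. We have

$$A=JA^\star J=\hat N-\hat M+\operatorname{diag}(z),\qquad z_i=J_{ii}^2(\mu-u_i^\star).$$

Identity (A.3) at $Q^\star$, applied to $K(Q)$, together with (A.7) gives

$$\langle\hat N,Q\rangle+\langle\hat M,P\rangle\le\eta h.$$

We estimate the three contributions to the diagonal of $QAQ$, using that $u_i^\star$, $T_i^\star$ and $\|M^\star\|$ lie in $[0,\mu]$.

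- The entries of $\operatorname{diag}(Q\hat NQ)$ are nonnegative and sum to at most $\eta h$. So this vector is $\approx0$.
- We have $\|\hat MP\|_F^2\le\|\hat M\|\langle\hat M,P\rangle\le C\bar\mu^2$ and $\hat M-Q\hat MQ=\hat MP+P\hat MQ$. With (A.2) and (A.7), this gives $\operatorname{diag}(Q\hat MQ)\approx\operatorname{diag}M^\star\approx\mu q-q\circ u^\star-T^\star$.
- The matrix $Q\circ Q$ has norm at most one and row sums $q_i$. So $\operatorname{diag}(Q\operatorname{diag}(z)Q)=(Q\circ Q)z\approx\mu q-(Q\circ Q)u^\star$.

Let $L=\operatorname{diag}(q)-Q\circ Q=P\circ Q$. The Schur product theorem gives $0\preceq L\preceq I$. Combining the three estimates yields

$$\operatorname{diag}(QAQ)\approx T^\star+Lu^\star.$$

On the other hand, $QHQ=QH$ gives exactly $\operatorname{diag}(QAQ)=T+Lu$.

With $\mathsf C=\operatorname{diag}(c_i(q_i))$, we have $u=\mathsf CT$. By (A.7) and the Lipschitz continuity of $c_i(\cdot)$, also $u^\star\approx\mathsf CT^\star$. Hence

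$$(\mathsf C^{-1}+L)\,\mathsf C\,(T-T^\star)\approx0.$$

Both matrix factors have inverses of norm at most $C$, so $T\approx T^\star$. Substituting into (3.2) and using (A.7) once more gives $\|R(Q)-R^\star\|\le C(\sigma^2+\bar\mu)$. Lemma A.2(b) completes the proof of Theorem 3.1. □

## B Supplementary Materials for the Theoretical Implications

### B.1 Proofs for Section 4.1

Let $Q$ be a second-order stationary point, with $h,b,\Xi$ as in Part III. By (3.2) and (A.2),

$$\frac{\sigma^2}{\rho_i-1}-R_i(Q)=\frac{\rho_i}{\alpha_i^2}\Big(\frac{\sigma^2q_i\alpha_i}{\rho_i-1}-T_i\Big)\ge\frac{\rho_iq_i}{\alpha_i^2}(\sigma^2-h).\tag{B.1}$$

Recall that $\alpha_i\le\rho_i$ and $\sum_iq_i=t-r$. So (4.1) follows from Lemma A.2(b) whenever $h\le\bar h+o(1)$ and $\bar h\le\sigma^2$.

*Proof of Proposition 4.1.* (a) By Lemma A.5, $\operatorname{ran}P$ contains a subspace of dimension $r+1-k$ on which $\Xi\preceq\eta/(k\kappa)$. Add $b$ to it. Every $w$ in the resulting space of dimension $r+2-k$ satisfies

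$$w^\top Hw\ge h\Big(1-\frac{\eta}{k\kappa}\Big)\|w\|^2.$$

By (A.2), $h-u_i\ge h/(1+q_ic_i)$. Also $\kappa\ge1+q_ic_i$. With $y=D^{1/2}w$, we obtain

$$y^\top Gy=w^\top Aw\ge h\Big(1-\frac\eta k\Big)\sum_i\frac{w_i^2}{1+q_ic_i}=h\Big(1-\frac\eta k\Big)\sum_i\frac{y_i^2}{\phi_i'(q_i)}.$$

Since $\phi_i'(q_i)\le\phi_i'(1)$, the Courant–Fischer theorem gives $h\le\bar h$.

(b) Using $\phi_i'(0)=\nu_i(0)$ and the monotonicity of $\varsigma_i$,

$$\sum_iT_i=\langle G,K(Q)\rangle\ge\lambda_t(G_0)\sum_i\frac{q_i\nu_i(q_i)}{\nu_i(0)}\ge\lambda_t(G_0)\sum_i\frac{q_i\alpha_i}{\rho_i-1}.$$

The equality in (B.1) then gives

$$\sum_i\frac{\alpha_i^2}{\rho_i}\Big(R_i(Q)-\frac{\sigma^2}{\rho_i-1}\Big)\ge(\lambda_t(G_0)-\sigma^2)(t-r)>0.$$

The margin does not depend on $Q$, so Lemma A.2(b) proves the claim. □

### B.2 Proofs for Section 4.2

*Justification of Example 4.2.* By (A.4), it suffices to minimize $F$ over $\mathcal Q_r$. In (i), Jensen's inequality gives $F(Q)\ge g\sum_i\phi(q_i)\ge gt\,\phi(1-r/t)$. Equality holds at $Q=\frac{t-r}{t-1}(I-\mathbf 1\mathbf 1^\top/t)$, where $T_i=gq_i\alpha_i$. Substituting into (3.2) and (B.1) gives the claims. In (ii), $F(Q)=\sum_ig_iq_i(\rho_i-1+q_i)$, and the stated formula is the optimality condition of this separable convex problem. □

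*Proof of Proposition 4.3.* Let $\epsilon=1/(8\rho t^4)$. Write $P=ww^\top$ with $\|w\|=1$, and put $y_i=w_i\sqrt{\rho-w_i^2}$. Direct calculation gives

$$F(w)=F_0+\sum_i(w_i^2-1/t)^2+\epsilon\,y^\top\mathsf Ay,\qquad F_0=(t-1)\rho-1+1/t.$$

Let $\xi\in\{\pm1\}^t$ be a sign vector of $w$, and let $d=\|w-\xi/\sqrt t\|$. The middle sum is at least $d^2/t$. The map $w\mapsto y$ is $\sqrt\rho$-Lipschitz, $\|y\|\le\sqrt\rho$, and $\|\mathsf A\|\le t$. Hence

$$F(w)\ge F(\xi/\sqrt t)+d^2/t-2\epsilon\rho t\,d,\qquad F(\xi/\sqrt t)=F_0+\theta\,\xi^\top\mathsf A\xi,\tag{B.2}$$

where $\theta=\epsilon(\rho-1/t)/t\ge1/(16t^5)$.

For each $\xi$, consider the cap $\|w-\xi/\sqrt t\|\le1/(2\sqrt t)$. All its points have signs $\xi$. By (B.2), $F$ is strictly larger on its boundary than at its center. By Lemma A.2(a), whp the same holds for $\min_B\ell$. This gives a local minimizer of $f$ with heads $D^{-1/2}w$, which have signs $\xi$.

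Next, $d^2/t-2\epsilon\rho td\ge-\epsilon^2\rho^2t^3\ge-\theta/4$. So $(\min F-F_0)/\theta$ lies within $1/4$ of

$$\min_\xi\xi^\top\mathsf A\xi=2\cdot\#\text{edges}-4\cdot\text{MaxCut}.$$

Since $\min\ell\to\min F$, an approximation to accuracy $1/(16t^5)$ determines the maximum cut. Computing it is NP-hard [26]. □

### B.3 Proof for Section 5

*Proof of Proposition 5.1.* By Lemma A.2 and (A.6) with $s=r-k$,

$$\frac{f(B',W')-f(B,W)}p\ge k\sigma^2+V(r-k)-F(Q)-o(1)\ge k\sigma^2+(k-\eta)h-o(1).$$

So $h\le\bar h+o(1)$. Condition (5.1) says that $\bar h\le\sigma^2$, and (B.1) gives (4.1).

For sharpness, take no covariate shift, $\rho_i=\rho\ge6$, $G=gI$ and $r=t-1$. At every width, the minimizers of $F=g\sum_i\phi(q_i)$ are the projections with constant diagonal, which exist by the Schur–Horn theorem. The optimal training losses at widths $r-k$ and $r$ therefore differ by

$$kp\big[\sigma^2+g(\rho-1+(k+2)/t)+o(1)\big].$$

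Choose $g(\rho-1)$ slightly above $\sigma^2$ and $t$ large. The difference is then below $(2+\epsilon)k\sigma^2p$. At the global minimizer of width $r$, we have $q_i=1/t$ and $T_i=gq_i\alpha_i$. By the equality in (B.1), every task suffers negative transfer. □

## C Proof of Lemma A.2

In this appendix, constants may depend on all fixed parameters, including $t$, and limits are in probability. A linear change of variables reduces to $\Sigma=I$. The case $r=0$ follows from the law of large numbers and $\beta_i^\top\Sigma_i\beta_i\to G_{ii}\int\lambda\,d\pi_i$. So let $r\ge1$.

The matrices $S_i=X_i^\top X_i/p$ are independent and orthogonally invariant. We use three standard facts.

1. The singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [23]. So whp the spectra of all $S_i$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$, even after any two samples are deleted. We work on this event and on $\sum_i\|Y_i\|^2=O(p)$. We enlarge $\mathcal I$ to contain the range of every $\nu_i$.

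2. The spectral distribution of $S_i$ converges to a law $\bar\pi_i$. For $z>0$, the number $m=\int\frac{y}{y+z}d\bar\pi_i(y)$ is the unique solution in $(0,1)$ of the Marchenko–Pastur equation [24]
$$m=\int\frac{(\rho_i-m)\lambda}{(\rho_i-m)\lambda+z}\,d\pi_i(\lambda).$$

3. Let $U_1,\dots,U_t$ be independent orthogonally invariant symmetric matrices, bounded in norm whp, whose spectral distributions converge to laws of mean zero. Then $p^{-1}\operatorname{Tr}(U_{i_1}\cdots U_{i_k})\to0$ whenever consecutive indices differ. This is asymptotic freeness [25].

For $0<x<1$ and $z=x\nu_i(x)/(1-x)$, equation (2.1) shows that $m=1-x$ solves the equation in Fact 2. Rearranging, and extending to the endpoints by continuity, we get

$$\int\frac{y-\nu_i(x)}{(1-x)y+x\nu_i(x)}\,d\bar\pi_i(y)=0,\qquad0\le x\le1.\tag{C.1}$$

**Step 1: Heads and projections.** We have $\mathcal W(Q)^\perp=D^{1/2}\operatorname{ran}Q$. By (A.5), the subspace $D^{-1/2}\mathcal W(Q_\epsilon)^\perp=\operatorname{ran}(JQ_\epsilon)$ moves with velocity $Z+E$. The map $Z\mapsto Z+E$ is bijective at every $Q$, so $\mathcal W$ is a local diffeomorphism. Its image is open and compact in a connected manifold, so it is onto.

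**Step 2: The training loss for fixed heads.** Fix $Q$, and let $W$ have orthonormal rows spanning $\mathcal W(Q)$. We identify matrices acting on task indices with their Kronecker products with $I_p$. Define

$$\mathbf S=\bigoplus_iS_i,\qquad\boldsymbol\Pi=W^\top(W\mathbf SW^\top)^{-1}W,\qquad\mathbf K=\mathbf S-\mathbf S\boldsymbol\Pi\mathbf S,$$

$$\Pi=W^\top(WDW^\top)^{-1}W=D^{-1/2}PD^{-1/2}.$$

Let $\hat\beta$ stack the single-task estimators. Minimizing over $B$ gives the stacked predictors $\hat\theta=\boldsymbol\Pi\mathbf S\hat\beta$. Also, $\mathrm{df}_i$ is the trace of the $i$-th diagonal block of $\mathbf S\boldsymbol\Pi$.

Put $\mathbf E=\mathbf S-D$. The resolvent identity $\Pi-\boldsymbol\Pi=\Pi\mathbf E\boldsymbol\Pi=\boldsymbol\Pi\mathbf E\Pi$ gives $(I+\Pi\mathbf E)^{-1}=I-\boldsymbol\Pi\mathbf E$. With $\mathbf T=\mathbf E(I+\Pi\mathbf E)^{-1}$, it also gives

$$\mathbf S\boldsymbol\Pi=D\Pi+(I-D\Pi)\mathbf T\Pi,\qquad\mathbf K=K(Q)+(I-D\Pi)\mathbf T(I-\Pi D).\tag{C.2}$$

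Let $\operatorname{tr}$ denote the $t\times t$ matrix of block traces divided by $p$. We show that $\operatorname{tr}\mathbf T\to0$.

Split $\Pi=\Pi_d+\Pi_o$ into its diagonal and off-diagonal parts. Writing $\nu_i=\nu_i(q_i)$, set

$$\mathbf U=\mathbf E(I+\Pi_d\mathbf E)^{-1}=\bigoplus_ig_i(S_i),\qquad g_i(y)=\frac{\nu_i(y-\nu_i)}{(1-q_i)y+q_i\nu_i}.$$

Then $I+\Pi\mathbf E=(I+\Pi_o\mathbf U)(I+\Pi_d\mathbf E)$. Hence

$$\mathbf T=\mathbf U(I+\Pi_o\mathbf U)^{-1},\qquad(I+\Pi_o\mathbf U)^{-1}=(I+\Pi_d\mathbf E)(I-\boldsymbol\Pi\mathbf E),$$

and the last matrix has bounded norm.

Each $g_i$ is strictly increasing and vanishes at $\nu_i$. So for $\zeta\in[0,1]$, the matrix $g_i^{-1}(\zeta g_i(S_i))$ also has spectrum in $\mathcal I$. Using it in place of $S_i$ in the last identity bounds $\|(I+\zeta\Pi_o\mathbf U)^{-1}\|$ uniformly in $\zeta$. Therefore

$$\zeta\mapsto\operatorname{tr}\big[\mathbf U(I+\zeta\Pi_o\mathbf U)^{-1}\big]$$

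is analytic and uniformly bounded on a fixed complex neighborhood of $[0,1]$.

Since $\Pi_o$ has zero diagonal, the entries of its Taylor coefficients at zero are finite combinations of $p^{-1}\operatorname{Tr}[g_{i_1}(S_{i_1})\cdots g_{i_k}(S_{i_k})]$ with consecutive indices distinct. These tend to zero by (C.1) and Fact 3. Vitali's theorem, applied along almost surely convergent subsequences, gives $\operatorname{tr}\mathbf T\to0$. By (C.2),

$$\operatorname{tr}\mathbf K\to K(Q),\qquad\hat q_i\to q_i.\tag{C.3}$$

Each block $\mathbf K_{ij}$ is bounded and orthogonally invariant in law. Concentration of quadratic forms on the sphere, with polarization, gives $\beta_i^\top\mathbf K_{ij}\beta_j\to G_{ij}K(Q)_{ij}$. Given the features, $\hat\beta\sim N(\beta,\sigma^2\mathbf S^{-1}/p)$, and $\mathbf K\mathbf S^{-1}=I-\mathbf S\boldsymbol\Pi$. Hence $\hat\beta_i^\top(\mathbf K\hat\beta)_i\to T_i+\sigma^2q_i$. Since $\|Y_i-X_i\hat\beta_i\|^2/p\to\sigma^2(\rho_i-1)$, we conclude that

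$$\frac1pY_i^\top(Y_i-X_i\hat\theta_i)=\frac1p\|Y_i-X_i\hat\beta_i\|^2+\hat\beta_i^\top(\mathbf K\hat\beta)_i\to\sigma^2\alpha_i+T_i.\tag{C.4}$$

By the normal equations, the left sides sum to $\min_Bf/p$. Since $\sum_i\alpha_i=\sum_i\rho_i-r$, this gives $\min_B\ell\to F(Q)$.

**Step 3: The test error for fixed heads.** The least squares problem in $B$ has Gram matrix $pW\mathbf SW^\top$. Its inverse has norm $O(1/p)$, also after two samples are deleted. In particular, all the corresponding estimators have bounded norm.

Fix a task $i$, with samples $(x_k,y_k)$. Let $\hat\theta^{(k)}$ be the estimator without sample $k$, and put $e_k=y_k-x_k^\top\hat\theta_i^{(k)}$. Let $d_k$ be the quadratic form of the inverse leave-one-out Gram matrix at the feature vector $W_i\otimes x_k$. By the Sherman–Morrison formula, sample $k$ has leverage $d_k/(1+d_k)$ and residual $e_k/(1+d_k)$.

Concentration of Gaussian quadratic forms and a union bound put every $d_k$ within $o(1)$ of its mean given $\Sigma_i$ and the other samples. These means are traces that differ by $O(1/p)$, because deleting a sample is a rank-one update. The leverages in task $i$ are therefore asymptotically equal. Their average tends to $(1-q_i)/\rho_i$ by (C.3). So $1/(1+d_k)\to\alpha_i/\rho_i$ uniformly in $k$.

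Next, $e_k=(\sigma^2+te_i(\hat\theta_i^{(k)}))^{1/2}z_k$, where each $z_k$ is exactly standard normal. The rank-one update formula gives

$$\max_k\|\hat\theta-\hat\theta^{(k)}\|=O(1/p)\cdot\max_k\|x_k\|\,|e_k|\to0.$$

Similarly, $\hat\theta^{(1)}-\hat\theta^{(1,2)}\to0$, and this difference is independent of sample 1 given $\Sigma_i$. The same holds with 1 and 2 exchanged. So $(z_1,z_2)$ is within $o(1)$ of the pair computed from $\hat\theta^{(1,2)}$, which consists of two independent standard normals.

The Gaussian marginals give uniform integrability, so $\mathbb E(z_1^2-1)(z_2^2-1)\to0$. By exchangeability, $n_i^{-1}\sum_kz_k^2\to1$. Combining these estimates,

$$\frac1p\|Y_i-X_i\hat\theta_i\|^2-\frac{\alpha_i^2}{\rho_i}\big(\sigma^2+te_i(\hat\theta_i)\big)\to0.\tag{C.5}$$

**Step 4: Uniformity and trained models.** The quantities in (C.3)–(C.5) are smooth functions of $Q$ on the compact manifold $\mathrm{Gr}_r$. Their derivatives up to order three are bounded independently of $p$, because $\mathbf S$, $(W\mathbf SW^\top)^{-1}$ and $\hat\beta$ are bounded. A finite net therefore makes all these limits uniform in $Q$. This proves (a). Together with the bound on third derivatives, it also shows that $\hat F(Q)=\min_B\ell$ converges to $F$ in $C^2$.

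Now let $(B,W)$ be a trained model. We first show, as in [12], that $W$ has rank $r$. Suppose $v^\top W=0$ for a unit vector $v$. Along $(B+\epsilon\,av^\top,\ W+\epsilon\delta\,vb^\top)$, the coefficient of $\epsilon^2$ in $f$ is $\delta\,a^\top\nabla b+O(\delta^2)$, where $\nabla$ is the gradient of the loss with respect to the product $BW$. This coefficient is nonnegative for all $a,b,\delta$, so $\nabla=0$. Then $BW=[\hat\beta_1,\dots,\hat\beta_t]$. That matrix almost surely has rank $t>r$, a contradiction.

By Step 1, the row space of $W$ is $\mathcal W(\hat Q)$ for some $\hat Q$. The matrix $B$ is the unique minimizer given $W$, and this minimizer depends smoothly on $W$. So $\hat Q$ is a second-order stationary point of $\hat F$. By $C^2$ convergence and compactness, $\hat Q$ lies within $o(1)$ of a second-order stationary point $Q$ of $F$.

Finally, stationarity under rescaling the head $W_i$ gives $(X_i\hat\theta_i)^\top(Y_i-X_i\hat\theta_i)=0$. Thus $\|Y_i-X_i\hat\theta_i\|^2=Y_i^\top(Y_i-X_i\hat\theta_i)$. The uniform versions of (C.4) and (C.5) now yield

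$$\sigma^2+te_i^{\rm MTL}=\frac{\rho_i}{\alpha_i^2}(\sigma^2\alpha_i+T_i)+o(1)=\sigma^2+R_i(Q)+o(1).$$

Together with (C.3) and part (a), this proves (b). □
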